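# Counting Explored Nodes: Short Proofs, with Error Terms, of the BFS vs. DFS Runtime Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing between breadth-first search (BFS) and depth-first search (DFS) calls for estimates of their average runtimes. Everitt and Hutter derived such estimates when nodes are goals independently, with a probability that depends on the level. We give shorter proofs that replace their unquantified approximations by inequalities. The DFS estimate for complete trees and the DFS bounds for general graphs each follow from the tail formula for an expectation and two set inclusions. For graphs, we fix the neighbour order and count the nodes that DFS actually explores. We also recover the decision boundary for complete trees with one goal level, which compares BFS with the leading term of the DFS runtime. Examples show that these qualifications cannot be omitted.

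## 1 Introduction

Planning, scheduling and puzzle solving all involve exploring a graph until a goal turns up. Two questions arise before such a search begins:

- How many nodes will it explore on average?
- Is it better to go wide or to go deep?

Everitt and Hutter (2015), henceforth EH, answer both for a random model of goal placement. Their main result is a set of expected runtime formulas for BFS and DFS, developed in three settings of increasing generality. We reprove it in all three:

| Result | In EH | Here |
|---|---|---|
| Runtimes in a tree with one goal level | Propositions 5, 6 | Proposition 3 |
| Decision boundary | Proposition 7, Corollary 8 | Proposition 4 |
| DFS in a tree with multiple goal levels | Proposition 9 | Proposition 5 |
| DFS in graphs | Propositions 12, 14, 15 | Proposition 6 |
| BFS with multiple goal levels | Propositions 10, 12, 17 | Proposition 7 |

EH also give heuristics for estimating the graph parameters, including their Theorem 25. The runtime formulas do not depend on these, and we do not treat them.

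After an overview and a review of the literature, Section 3 proves the only two lemmas needed. Sections 4–6 contain the runtime results, Section 7 compares them with published experiments, and Section 8 concludes. No result of EH is used in any proof.

### 1.1 Informal Overview of Results

Goals decide when BFS or DFS stops, but have no influence on the order of exploration. The search is still running after $t$ steps exactly when the first $t$ nodes in that order are non-goals. Integrating the probability of this event gives the expected runtime. All that remains is to say roughly which nodes come first.

In a complete tree, DFS works through each level at an almost constant rate. The integrand is therefore almost an exponential, and its integral is a closed-form runtime estimate. The estimate is accurate when a goal is likely to exist and each goal probability is small compared with the inverse of the depth.

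In a general graph with a fixed neighbour order, the integrand is known each time DFS finishes a recursive call from its first descent, apart from the effect of the descent itself. The two bounds of EH are the resulting lower and upper Riemann sums.

## 2 Literature Review

**Expected search time.** Knuth (1975) showed how to estimate the size of a backtracking tree, and thereby the cost of exhausting it. The time to the first goal is the subject of EH, the closest work to ours. Later studies change the model. Dimitrov, Minchev and Zhuang (2024) find the BFS vs. DFS threshold for one target in a random ordered tree, and remark that the expressions of EH are only approximations. Platnick and Valenzano (2024) fix the number of goals and compare BFS with restarting random walks. We know of no later proof of the DFS results of EH in their own model.

**Sequential search.** Calculating the expected cost of a fixed sequence of tests from its failure probabilities is standard in satisficing search (Simon and Kadane, 1975; Geiger and Barnett, 1991). The tail formula in Lemma 1 is a textbook fact, and the preorder count in Lemma 2 is folklore.

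**Our contribution.** The model and the quantities $\gamma$, $\Lambda$, $S_n$ and $\psi_n$ below are due to EH. So are the short arguments for the BFS formula and for comparing exponents at the decision boundary, which we keep.

The simplification is in the DFS analysis. For trees, EH approximate a subtree count, replace truncated geometric variables by geometric and then exponential ones, rescale these, take their minimum, and condition on a goal existing. For graphs, they start afresh with a decomposition by the location of the first goal. We use one argument for both, with no auxiliary random variables and no conditioning. It covers all branching factors and both variants of DFS at once.

## 3 Preliminaries

### 3.1 Search Problems

Consider a finite directed graph in which every node is reachable from a root. The *level* of a node is its distance from the root, and $D$ is the greatest level. Nodes are goals independently, with probability $p_k$ on level $k$. Let $q_k=1-p_k$, let $\Gamma$ be the event that a goal exists, and let $\bar\Gamma$ be its complement. A set $A$ of nodes is free of goals with probability
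$$Q(A)=\prod_{v\in A}q_{\mathrm{level}(v)}.$$
As the factors lie in $[0,1]$, enlarging $A$ cannot increase $Q(A)$, and $Q(A\cup B)\ge Q(A)Q(B)$.

### 3.2 Basic Search Algorithms

Neighbours are tried in a fixed order that does not depend on the goals. BFS explores every node once, level by level. DFS calls itself on the neighbours of the current node, subject to a bound on the path length. *DFS tree search* skips nodes on the current path, and *DFS graph search* skips all visited nodes.

The *search list* $v_1,\dots,v_N$ of an algorithm is the sequence of nodes it explores when there are no goals. It may contain repetitions. The *runtime* $X$ is the least $i$ for which $v_i$ is a goal, or $N+1$ if there is none. For real $t\ge0$, let $V_t$ be the set of listed nodes $v_i$ with $i\le t$.

### 3.3 Probability Theory

**Lemma 1 (Tail bounds).** *If $M,h\ge0$ and $M\le N+1\le M+h$, then*
$$\int_0^M Q(V_t)\,dt\;\le\;\mathbb E[X]\;\le\;h+\int_0^M Q(V_{t+h})\,dt.$$

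*Proof.* For $t<N+1$, we have $X>t$ exactly when $V_t$ has no goal. Hence $\mathbb E[X]=\int_0^{N+1}Q(V_t)\,dt$. Both bounds follow because the integrand lies in $[0,1]$. ∎

Following EH, let $\mathrm{tc}(p,n)$ be the expected position of the first success in $n$ independent trials with success probability $p>0$, given that a success occurs. With $q=1-p$, memorylessness of unlimited trials gives $1/p=(1-q^n)\,\mathrm{tc}(p,n)+q^n(n+1/p)$. Thus
$$\mathrm{tc}(p,n)=\frac1p-\frac{nq^n}{1-q^n},$$
which is asymptotic to $1/p$ as $pn\to\infty$.

### 3.4 Complete Trees

In a complete tree with branching factor $b\ge2$, we let DFS search to the full depth $D$. Put
$$M=\frac{b^{D+1}}{b-1},\qquad w_k=\frac{M}{b^k}.$$
For binary trees, $M=2^{D+1}$ and $w_k=2^{D-k+1}$. A subtree rooted on level $k$ has $w_k-\frac1{b-1}$ nodes. In particular, $M\le N+1\le M+1$. Number the nodes of level $k$ from left to right as $j=0,\dots,b^k-1$.

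**Lemma 2 (DFS position).** *DFS explores node $j$ of level $k$ at step $jw_k+r$, for some real $r$ with $1\le r\le k+1$.*

*Proof.* Suppose the path to the node enters level $i$ through child number $x_i\in\{0,\dots,b-1\}$, so that $j=\sum_{i=1}^k x_ib^{k-i}$. Before entering that child, DFS exhausts $x_i$ sibling subtrees. The node is therefore explored at step
$$1+\sum_{i=1}^k\Big(1+x_i\big(w_i-\tfrac1{b-1}\big)\Big)=jw_k+1+\sum_{i=1}^k\Big(1-\frac{x_i}{b-1}\Big).$$
Each term of the last sum lies in $[0,1]$. ∎

## 4 Tree with a Single Goal Level

**The model.** The graph is a complete tree, $p_g>0$ for one level $g$, and all other $p_k$ vanish. Let $m=\mathrm{tc}(p_g,b^g)-1$. Write $t^{\rm BFS}$ and $t^{\rm DFS}$ for the expected runtimes given $\Gamma$.

For either algorithm, the unconditional expectation is $P(\Gamma)\,t+P(\bar\Gamma)(N+1)$, where $P(\bar\Gamma)=q_g^{b^g}$. Conditioning thus has no effect on which one wins.

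**Runtime estimates.** Both runtimes can be read off from the position of the leftmost goal.

**Proposition 3 (Runtimes for a single goal level).** *In this model,*
$$t^{\rm BFS}=\frac{b^g-1}{b-1}+1+m,\qquad t^{\rm DFS}=mw_g+\bar r\quad\text{with }1\le\bar r\le g+1.$$

*Proof.* Both searches stop at the leftmost goal, whose number $J$ has conditional mean $m$. BFS reaches it at step $\frac{b^g-1}{b-1}+1+J$. By Lemma 2, DFS reaches it at step $Jw_g+r$. Take expectations. ∎

For $b=2$ these are the formulas of EH, who approximate $\bar r$ by 2.

**Decision boundary.** EH locate the crossover by comparing $t^{\rm BFS}$ with the leading term $mw_g$ of the DFS runtime.

**Proposition 4 (Decision boundary).** *In the same model, let $\gamma=\frac12\log_b m$, with $\log_b0=-\infty$.*

1. *If $g<\frac D2+\gamma$, then $t^{\rm BFS}<mw_g<t^{\rm DFS}$.*
2. *If $g>\frac D2+\gamma+\frac12$, then $mw_g+m<t^{\rm BFS}$. So DFS wins when measured by its leading term. If also $m\ge g+1$, then $t^{\rm DFS}<t^{\rm BFS}$.*

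*Proof.* Since $m\le b^g-1$, Proposition 3 gives
$$\frac{b^g}{b-1}+m\le t^{\rm BFS}<\frac{b^{g+1}}{b-1},\qquad\text{while}\qquad mw_g=\frac{b^{D-g+1+2\gamma}}{b-1}.$$
The last exponent exceeds $g+1$ in the first case, and is less than $g$ in the second. The claims about $t^{\rm DFS}$ follow from $1\le\bar r\le g+1$. ∎

The second case does not hold for the true runtime without an extra condition. Take $b=2$, $D=5$, $g=3$ and $p_g=\frac12$. Then $m=\frac{247}{255}$, so $\gamma<0$ and the second case applies. The event $J=0$ has conditional probability above $\frac12$ and gives $r=4$, so $\bar r>2$. Hence
$$t^{\rm BFS}=8+m<9<8m+2<t^{\rm DFS}.$$

## 5 Tree with Multiple Goal Levels

We keep the complete tree and allow goals on every level. BFS is covered by Proposition 7 below, so only DFS needs attention here.

**Proposition 5 (DFS runtime for multiple goal levels).** *In a complete tree, let $p_0,\dots,p_D\in[0,1)$ be not all zero, and put $\Lambda=\sum_{k=0}^D(-\ln q_k)/w_k$. The DFS runtime satisfies*
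$$q_0\cdots q_D\,\frac{P(\Gamma)}{\Lambda}\;\le\;\mathbb E[X]\;\le\;\frac{P(\Gamma)}{\Lambda}+D+1.$$

*Proof.* Let $0\le t<M$, and let $A_t$ consist of the nodes $j$ on each level $k$ with $jw_k\le t$. Lemma 2 gives
$$V_t\subseteq A_t\subseteq V_{t+D+1}.$$
The set $A_t$ has $\lfloor t/w_k\rfloor+1$ nodes on level $k$, a number between $t/w_k$ and $t/w_k+1$. As $\prod_kq_k^{t/w_k}=e^{-\Lambda t}$, we get
$$Q(V_t)\ge q_0\cdots q_D\,e^{-\Lambda t},\qquad Q(V_{t+D+1})\le e^{-\Lambda t}.$$
Further, $e^{-\Lambda M}=\prod_kq_k^{b^k}=P(\bar\Gamma)$, so $\int_0^Me^{-\Lambda t}\,dt=P(\Gamma)/\Lambda$. Apply Lemma 1 with $h=D+1$. ∎

**Discussion.** For $b=2$, EH state the approximation
$$\mathbb E[X]\approx\frac{P(\Gamma)}{\Lambda}+P(\bar\Gamma)\,2^{D+1}.\tag{1}$$
They assume that the $p_k$ are small and that the first goal on a level is geometrically distributed. The latter requires $P(\Gamma)$ to be close to 1.

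Proposition 5 quantifies this. Let $\lambda=\max_k(-\ln q_k)$. Then $q_0\cdots q_D\ge1-(D+1)\lambda$, and $\Lambda\le\lambda$ because $\sum_k1/w_k=N/M<1$. Therefore
$$\left|\frac{\mathbb E[X]}{P(\Gamma)/\Lambda}-1\right|\le\frac{(D+1)\lambda}{P(\Gamma)}.$$
With $x=\Lambda M=-\ln P(\bar\Gamma)$, the right side of (1) equals $\frac{P(\Gamma)}{\Lambda}\big(1+\frac{x}{e^x-1}\big)$. So the two sides of (1) have ratio tending to 1 when $(D+1)\lambda\to0$ and $P(\Gamma)\to1$.

Smallness does have to be measured against the depth. If only $p_D$ is nonzero, then $X\ge D+1$ while $1/\Lambda\le2/p_D$. Also, the second term of (1) is best omitted, as the first already accounts for trees without goals. When $P(\Gamma)\to0$, the right side of (1) approaches twice the largest possible runtime.

## 6 Graph Search

The graph is now arbitrary, and so are the goal probabilities.

### 6.1 DFS Analysis

**Sets of nodes.** Run either variant of DFS without goals. Let $h$ be the first step at which the search path attains its greatest length, and let $\delta_0,\dots,\delta_R$ be that path. If there is no earlier backtracking, then $h=R+1$. Let $\theta=Q(V_{h-1})$ be the probability that no goal is met before step $h$.

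The recursive call at $\delta_n$ produces a contiguous *block* of the search list, and this block includes position $h$. Let $s_n$ be its length and $S_n$ its set of nodes. The blocks are nested, and $s_0=N$. Put $s_{-1}=N$, $s_{R+1}=0$ and $S_{R+1}=\emptyset$, and define
$$\psi_{-1}=Q(S_0),\qquad\psi_n=Q(S_{n+1})-Q(S_n)\quad(0\le n\le R).$$
For $n\ge0$, this is the probability that $S_n$ has a goal and $S_{n+1}$ has none.

These quantities are determined by the goal probabilities and the *length-to-depth counters*. Let $L(n,d)$ and $\bar L(n,d)$ count the level $d$ nodes in block $n$, without and with repetition. Then
$$Q(S_n)=\prod_dq_d^{L(n,d)},\qquad s_n=\sum_d\bar L(n,d).$$
For graph search, $\bar L=L$.

**Proposition 6 (DFS runtime in general graphs).** *For DFS tree search and DFS graph search with a fixed neighbour order,*
$$\theta\sum_{n=-1}^Rs_{n+1}\psi_n\;\le\;\mathbb E[X]\;\le\;h+\sum_{n=-1}^Rs_n\psi_n.$$

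*Proof.* Every block starts at one of the positions $1,\dots,h$. So for $0\le n\le R$ and $s_{n+1}\le t<s_n$,
$$V_t\subseteq V_{h-1}\cup S_n,\qquad S_{n+1}\subseteq V_{t+h}.$$
Lemma 1 with $M=N$ now gives
$$\theta\sum_{n=0}^R(s_n-s_{n+1})Q(S_n)\;\le\;\mathbb E[X]\;\le\;h+\sum_{n=0}^R(s_n-s_{n+1})Q(S_{n+1}).$$
Collecting the coefficient of each $s_n$ yields the stated sums. ∎

**Discussion.** The two sums are the lower and upper bounds of EH. Their derivation makes three idealisations, which Proposition 6 spells out. In the following examples, all unmentioned $p_k$ are zero.

- *The first descent.* EH neglect its cost and its chance of finding a goal, which amounts to dropping $h$ and $\theta$. An inequality needs both. On a directed path with $D$ edges, $p_D=1$ gives $X=D+1$ and upper sum 1. Taking $p_0=1$ instead gives $X=1$ and lower sum $D$.

- *Reachable and explored nodes.* EH count the nodes reachable from $\delta_n$, and their proof takes these to be the nodes explored from $\delta_n$. When that is so, their counters agree with ours. Otherwise the bounds can fail for reachable nodes. Take the path $0\to1\to2\to3\to4$, and add an edge $1\to3$ and $K$ leaves at the root, with the added edges tried last. Let $p_3=1$, so that node 4 is the only goal. Graph search limited to paths of three edges misses it, and $X=K+5$. Counting nodes reachable within the limit gives upper sum 4.

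- *Random neighbour order.* If the order is random and independent of the goals, Proposition 6 holds for each order and may be averaged. EH instead insert averaged counters into the formula, which can fail. Let the root have two children, ordered by a fair coin. One has a single child with $K$ leaves below it. The other has $K^2$ children, of which the first has one leaf below it and the rest are leaves. With $p_3=\frac12$, a full-depth search has $\mathbb E[X]\ge K^2/4$. Averaged counters give an upper sum of at most $\frac{K+3}2+N2^{-(K+1)/2}=O(K)$.

### 6.2 BFS Analysis

Let $L_k$ be the number of nodes on level $k$, and let $U_k=L_0+\dots+L_{k-1}$. The event $F_k$ that $k$ is the first level with a goal has probability
$$P(F_k)=\big(1-q_k^{L_k}\big)\prod_{i<k}q_i^{L_i}.$$

**Proposition 7 (BFS runtime in general graphs).** *With terms for which $p_k=0$ omitted, the BFS runtime satisfies*
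$$\mathbb E[X]=\sum_{k=0}^DP(F_k)\big(U_k+\mathrm{tc}(p_k,L_k)\big)+P(\bar\Gamma)(N+1).$$

*Proof.* On $F_k$, the runtime is $U_k$ plus the position of the first goal within level $k$. By independence of the levels, this position has conditional mean $\mathrm{tc}(p_k,L_k)$. The events $F_0,\dots,F_D,\bar\Gamma$ partition the sample space. ∎

Complete trees are the case $L_k=b^k$.

## 7 Experimental Results

We ran no new experiments. The results above do shed light on two of the larger DFS discrepancies that EH report for binary trees of depth 14, conditioned on a goal existing.

For $g=14$ and $p_g=0.1$, their Table 1 has an empirical average of 30 against an estimate of 20. Proposition 3 places the expectation between about 19 and 33.

For the Gaussian goal probabilities with $\mu=5$ and $\sigma=1$, their Table 2 has an average of 8572 against the estimate $1/\Lambda\approx10073$. Conditioning our estimate $P(\Gamma)/\Lambda$ on $\Gamma$ gives $1/\Lambda-MP(\bar\Gamma)/P(\Gamma)\approx8755$. The discrepancy falls from about 18% to about 2%.

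## 8 Summary and Outlook

Expected runtime is the area under the probability that the first $t$ explored nodes contain no goal. Bounding this set of nodes from inside and outside gives the DFS estimate of EH for complete trees, and their DFS bounds for graphs with a fixed neighbour order. Both come with explicit error terms.

Lemma 1 applies to any search whose list is fixed before the goals are drawn, such as iterative deepening. Heuristic search is harder, since a useful heuristic makes the list depend on where the goals are.
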